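# The Exact Approximation Threshold of Semi-Metric K-Medoids, Attained in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

K-medoids is often applied to dissimilarities that violate the triangle inequality, where no finite approximation ratio is possible in general. Babu et al. model such data by placing all distance distributions in a fixed family, and use the family to bound sampling error. We show that the family also determines the computational error exactly.

For every closed family $\mathcal F$ with bounded coefficient of variation we identify a threshold function $\Gamma_{\mathcal F}$. Given an upper bound $\mu$ on the optimum and $m$ candidate medoids, one algorithm reaches true cost $\Gamma_{\mathcal F}(\mu)+\varepsilon\mu$ in total time $O(Km)$, for all sufficiently large $K$. It needs no triangle inequality, gap assumption or extra medoids. Beating the threshold is NP-hard, and reaching it takes $\Omega(Km)$ distance evaluations.

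When variances are at most $\sigma^2$, the optimal additive error is exactly $2\sigma/e$. When they are at most $\alpha\mu^\beta+k$, a finite ratio is achievable if and only if $\beta\le2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

K-medoids [12] clusters data using only pairwise dissimilarities, which makes it a common choice when the triangle inequality fails. Approximation theory has little to offer in that setting. The problem contains set cover, so every finite approximation ratio is NP-hard.

Babu, Agarwal, Babu and Chandrasekaran [1] proposed a statistical model for such data. They measure error against the underlying distribution. They assume that the distance from a random point to any $K$-tuple has a law in a fixed family, with bounded kurtosis and with variance a power function of the mean. They bound the error of choosing from a given list of tuples. They also propose MCPAM, whose swap step they analyze as taking $O(Km)$ expected time under a gap assumption.

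Neither result compares an efficiently computed tuple with the best of the exponentially many tuples. How close to the optimum can an efficient algorithm come in this model, and can it do so in $O(Km)$ total time? We answer both questions. Our contributions are:

- An exact approximation threshold for every closed family of distance distributions with bounded coefficient of variation.
- An algorithm, Pooled PAM (PPAM), that attains every such threshold in optimal time $O(Km)$, using $O(K\log(em/K))$ samples.
- Explicit thresholds for power-variance and Weibull families, including a computational transition at $\beta=2$.
- A constant-factor guarantee for PAM itself without the triangle inequality, and a proof that its local optima can be much worse than the threshold.

Sections 3.3 and 4.1 discuss earlier work. Proofs are in the appendices.

## 2 Problem Formulation

Let $\mathbb X$ be a space with a distribution $\mathcal D$ and a measurable dissimilarity $d:\mathbb X^2\to[0,\infty)$. Let $S\subseteq\mathbb X$ be a set of $m\ge K$ candidates. An algorithm may sample from $\mathcal D$, evaluate $d$ and do real arithmetic at unit cost. The *ordinary format* is the case where $\mathbb X=S$, $\mathcal D$ is uniform, and $d$ is symmetric and vanishes exactly on the diagonal.

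The $K$-tuples of [1] may have repeated entries. Accordingly, a *tuple* here is a nonempty set $C\subseteq S$ with $|C|\le K$.

**Definition 1 (Eccentricity).** Put $\Delta(x,C)=\min_{c\in C}d(x,c)$, with $\Delta(x,\emptyset)=\infty$. For $X\sim\mathcal D$, let $\mathcal L(C)$ be the law of $\Delta(X,C)$ and let $\mathrm{Ecc}(C)$ be its mean. OPT is the least eccentricity of a tuple.

**Definition 2 (Regular Family).** A law on $[0,\infty)$ is *$A$-regular* if $\mathbb EZ^2\le A(\mathbb EZ)^2<\infty$. An *$A$-regular family* $\mathcal F$ is a weakly closed set of such laws. An instance is *$\eta$-compatible* with $\mathcal F$ if every tuple $C$ has some $Q\in\mathcal F$ with
$$W_2(\mathcal L(C),Q)\le\eta\cdot\mathrm{mean}(Q),$$
where $W_2$ is the quadratic Wasserstein distance. *Compatible* means $0$-compatible.

**Definition 3 (Power-Variance Family).** Let $V(t)=\alpha t^\beta+k$, where $\alpha>0$ and $\beta\ge0$, and let $\gamma>0$ satisfy $V(\gamma)>0$. The family $\mathcal F_V$ consists of all laws on $[0,\infty)$ with some mean $t\ge\gamma$ and variance at most $V(t)$.

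In [1] the variance equals $V(t)$. Our algorithmic guarantee for $\mathcal F_V$ covers that case, while our lower bounds for $\mathcal F_V$ use the inequality.

Either of the two hypotheses of [1] gives regularity by itself. If $\beta\le2$, then $\mathcal F_V$ is regular with $A=1+\sup_{t\ge\gamma}V(t)/t^2$. If $Z\ge0$ has kurtosis at most $\kappa$, then Hölder's inequality gives
$$\mathrm{Var}\,Z\le\kappa(\mathbb E|Z-\mathbb EZ|)^2\le4\kappa(\mathbb EZ)^2.$$

Our threshold describes what happens when medoids are deleted at random. List the distances from a random point to the medoids in increasing order, and delete each medoid with probability $s$. The index of the first survivor is geometric.

**Definition 4 (Profile and Threshold).** A *profile* is a random nondecreasing sequence $a=(a_0,a_1,\dots)$ of nonnegative reals. For $0\le s<1$, let $N_s$ be independent of $a$, with $\mathbb P(N_s=j)=(1-s)s^j$ for $j\ge0$. Let $P^a_s$ be the law of $a_{N_s}$ and let $\varphi_a(s)$ be its mean. The profile is *admissible* if $P^a_s\in\mathcal F$ for all $s\in[0,1)$. Define
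$$\Gamma_{\mathcal F}(\mu)=\sup\{\varphi_a(1/e):\ a\text{ admissible},\ \varphi_a(0)\le\mu\}.$$

We always assume that $\mu>0$ is at least the mean of some member of $\mathcal F$. Constant sequences then make the set nonempty. We write $\Gamma$ when the family is clear.

**Example 1 (Two Levels).** Let $a=(\mu,\mu+g,\mu+g,\dots)$. Then $P^a_s$ has mean $\mu+sg$ and variance $s(1-s)g^2$. For $V\equiv\sigma^2$, this profile is admissible exactly when $g\le2\sigma$. Hence $\Gamma(\mu)\ge\mu+2\sigma/e$.

## 3 Results on K-Medoids Errors

This section shows that:

- $\Gamma$ can be attained in linear time and cannot be beaten in polynomial time.
- $\Gamma$ can be evaluated for natural families.

### 3.1 The Threshold

**Theorem 1 (Attaining the Threshold).** Let $\mathcal F$ be $A$-regular, and fix $\mu$ and $0<\varepsilon\le1$. There are $\eta>0$ and $K_0$ such that the following holds on every $\eta$-compatible instance with $K\ge K_0$ and $\mathrm{OPT}\le\mu$. Given only $A$, $\varepsilon$ and any $U\in[\mu,2\mu]$, PPAM returns a tuple $\hat C$ satisfying
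$$\mathrm{Ecc}(\hat C)\le\Gamma(\mu)+\varepsilon\mu$$
with probability at least $1-\varepsilon$. It uses $O(K\log(em/K))$ samples and $O(Km)$ time, with constants depending only on $A$ and $\varepsilon$. Moreover, $\Gamma(\mu)/\mu$ is bounded by a function of $A$.

For bounded $K$, exhaustive search already takes polynomial time. If only a range $\gamma\le\mathrm{OPT}\le\gamma'$ is known, we try $U=\gamma,2\gamma,4\gamma,\dots$ and select among the outputs by Lemma 3. This multiplies the time by $O(\log(2\gamma'/\gamma))$.

If $\mathcal F$ is invariant under scaling, then $\Gamma(\mu)=\rho\mu$ for a constant $\rho$, and $\eta,K_0$ do not depend on $\mu$. Let $\nu$ be the population K-medoid, and write $\mathrm{OPT}=(1+\mathrm{err}_{\mathrm{ME}})\mathrm{Ecc}(\nu)$ as in [1]. Taking $\mu=\mathrm{OPT}$ gives the true error bound
$$\mathrm{Ecc}(\hat C)/\mathrm{Ecc}(\nu)\le(\rho+\varepsilon)(1+\mathrm{err}_{\mathrm{ME}}).$$

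**Theorem 2 (Optimality).** Let $\mathcal F$ be $A$-regular with $\Gamma(\mu)>\mu$, and fix any $\eta>0$.

(a) Let $0<\varepsilon<\Gamma(\mu)/\mu-1$. Among finite $\eta$-compatible instances, it is NP-hard to distinguish $\mathrm{OPT}\le\mu$ from $\mathrm{OPT}\ge\Gamma(\mu)-\varepsilon\mu$. This remains true when $K$ exceeds any fixed constant.

(b) Let $m\ge40K$. Suppose an algorithm reaches eccentricity at most $\Gamma(\mu)+(\Gamma(\mu)-\mu)/10$, with probability $2/3$, on every $\eta$-compatible instance with $\mathrm{OPT}\le\mu$. Then it needs $\Omega(Km)$ distance evaluations in the worst case.

(c) For $\mathcal F_V$ with $\beta\le2$ and $\mu>\gamma$, both statements hold with $\eta=0$, and (a) holds in the ordinary format.

### 3.2 Values of the Threshold

**Theorem 3 (Explicit Thresholds).**

(a) Consider $\mathcal F_V$ with $\beta\le2$. Let $g=\min_{t>0}\{t+V(\mu+t)/t\}$, attained at $t^*$. Then $\Gamma(\mu)\ge\mu+g/e$, with equality if $g\le et^*$.

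(b) The following values hold.

| Family | $\Gamma(\mu)$ |
|---|---|
| $V\equiv\sigma^2$ | $\mu+2\sigma/e$ |
| $V(t)=\alpha t^\beta+k$, $\beta<2$, as $\mu\to\infty$ | $\mu+(2/e+o(1))\sqrt{V(\mu)}$ |
| $V(t)=\alpha t^2$, $\alpha\le\frac{(e-2)^2}{4(e-1)}\approx0.075$ | $\mu\left(1+\frac2e\left(\alpha+\sqrt{\alpha+\alpha^2}\right)\right)$ |
| $V(t)=(A-1)t^2$, as $A\to\infty$ | $\mu\,A^{\frac12\log_2\ln A+O(1)}$ |
| Weibull tails $e^{-\lambda r^p}$, $p$ fixed, $\lambda\in(0,\infty]$ | $\mu\,(1-1/e)^{-1/p}$ |

(c) If $\beta>2$ and $\mu\ge\gamma$, then for every $\rho>1$ it is NP-hard to distinguish $\mathrm{OPT}\le\mu$ from $\mathrm{OPT}\ge\rho\mu$ among instances compatible with $\mathcal F_V$.

Thus the optimal relative error tends to zero as $\mu$ grows when $\beta<2$. It stays bounded when $\beta=2$, and is unbounded when $\beta>2$. The authors of [1] suspected that sample medoids may diverge beyond $\beta=2$. Theorem 3 places a computational barrier at the same exponent.

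**Example 2 (Two Levels, continued).** The profile of Example 1 with $g=2\sigma$ is extremal. By Hoeffding's lemma its laws are $\sigma$-sub-Gaussian, so assuming sub-Gaussian distances does not lower the threshold. If $2\sigma<\mu$, the nonzero distances in the resulting hard instances lie within a factor of two. Those instances are metric, so in this range the triangle inequality does not help either.

### 3.3 Related Work

For metric $K$-median with specified candidates, the hardness bound $1+2/e$ [11] is matched by the algorithm of [15]. Without the triangle inequality, the guarantees we know are of three kinds.

- **Extra medoids.** This line begins with Lin and Vitter [13]. Young [19] matches the optimal cost on $n$ clients with fewer than $(1+2\ln(n/K))K$ medoids.
- **Bounded range.** Greedy selection achieves $\mathrm{OPT}+(M-\mathrm{OPT})/e$ when all distances are at most $M$ [6]. Regularity does not bound $M$.
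- **Bounded curvature.** Sviridenko, Vondrák and Ward [17] obtain the ratio $1+c/((1-c)e)$ for supermodular minimization with curvature $c$, which is optimal in the value oracle model. This is the closest earlier result in spirit. However, duplicating one useful candidate makes $c=1$, while leaving our hypothesis intact.

Distributional assumptions on distances appear in [1, 2, 18]. There they speed up the selection of one medoid or one swap. We know of no earlier result that turns them into a global guarantee for growing $K$.

## 4 Optimal K-Medoids in Linear Time

PPAM performs swaps on a pool that is a constant factor larger than $K$, and then draws $K$ medoids from the pool. It has two parameters: a cap $R$ on distances, and an accuracy $\delta\le1/4$ with $1/\delta$ an integer.

Draw a sample $x_1,\dots,x_n$ from $\mathcal D$, where
$$n=\lceil\delta^{-2}(K\ln(em/K)+\ln(4/\delta))\rceil.$$
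A *demand* is a pair $u=(x_i,r)$ with $r\in\{0,\delta R,\dots,(1-\delta)R\}$. A candidate $c$ *covers* $u$ if $d(x_i,c)\le r$. Let $f(C)$ be the fraction of demands not covered by $C$.

For a list $Z$ of candidates, let $z(u)$ count the entries covering $u$. The potential of $Z$ and the score of a candidate are
$$\Psi(Z)=\operatorname{avg}_u e^{-\delta z(u)},\qquad G_Z(c)=\operatorname{avg}_u e^{-\delta z(u)}\mathbf 1[c\text{ covers }u].$$

**Algorithm 1 (PPAM).**

1. Start with any list $Z$ of $L=K/\delta$ candidates, with repeats allowed.
2. Repeat $L/\delta$ times:
   - Delete a uniformly random entry of $Z$.
   - Draw $h=\lceil m/(\delta^2K)\rceil$ candidates uniformly and independently.
   - Among them, select one of nearly largest score by median elimination (Lemma 3), and append it to $Z$. A pull of arm $c$ returns $e^{-\delta z(u)}\mathbf 1[c\text{ covers }u]+1/K$ for a uniformly random demand $u$.
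3. Form a tuple from $K$ independent uniform entries of $Z$.
4. Run steps 1–3 independently $\delta^{-2}$ times on the same sample. Return the tuple $\hat C$ with least $f$.

### 4.1 Theoretical Guarantees and Related Work

Write $\mathrm{Ecc}_R(C)=\mathbb E\min(\Delta(X,C),R)$. For weights $w$ on $S$, let $C_w$ contain each $c$ independently with probability $1-e^{-w_c}$. The following guarantee makes no assumption on the instance.

**Proposition 1 (PPAM Guarantee).** Fix $w:S\to[0,1/\delta]$ with $\sum_cw_c\le K$. With probability at least $1-2\delta$,
$$\mathrm{Ecc}_R(\hat C)\le\mathbb E\,\mathrm{Ecc}_R(C_w)+12\delta R.$$
The running time is $Km\cdot\mathrm{poly}(1/\delta)$.

If $w$ is the indicator of an optimal tuple, then $C_w$ deletes each optimal medoid with probability $1/e$. This is the source of the constant in Definition 4.

Ordinary swapping also benefits from regularity, but less. Call $K$ medoids *swap-optimal* if no exchange of one medoid for another candidate lowers $\mathrm{Ecc}$. These are the possible stopping points of PAM.

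**Theorem 4 (Locality Gap of PAM).** Let $\mathcal F$ consist of all $A$-regular laws, with $A\ge2$, and let $K$ be sufficiently large in terms of $A$. In a compatible instance, every swap-optimal tuple has eccentricity at most $A^{O(\log A)}\mathrm{OPT}$. For large $A$, some compatible instance has a swap-optimal tuple of eccentricity $A^{\Omega(\log A)}\mathrm{OPT}$.

For this family PPAM achieves the ratio $A^{\Theta(\log\log A)}$.

PPAM is assembled from known tools. The convexity of Poisson rounding for coverage objectives comes from Dughmi, Roughgarden and Yan [7], and Pasteris et al. [16] use the same exponential surrogate for facility location. Local search on a modified potential follows Filmus and Ward [10]. Candidate subsampling comes from stochastic greedy [14], and median elimination from [8].

The main new steps are Lemma 2, which extracts an admissible profile from an optimal solution, and the product construction of Appendix C, which turns any admissible profile into hard instances. The two-level case of that construction is the familiar reduction from coverage [9, 11].

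## 5 Conclusions

A moment condition on distance distributions can replace the triangle inequality in K-medoids. Under it, the best polynomial-time error is given by one formula, and linear time suffices to attain it.

The constants $K_0$ and $\eta$ come from a compactness argument, and the constants in the running time are large. Two directions remain: (i) explicit bounds useful at moderate $K$, and (ii) the exact value of $\Gamma$ for $V(t)=\alpha t^2$ at intermediate $\alpha$.

## Appendix A: Profiles

For an admissible profile,
$$\varphi_a(s)=\mathbb Ea_0+\sum_{j\ge1}\mathbb E(a_j-a_{j-1})s^j$$
is finite on $[0,1)$. It is therefore continuous, nondecreasing and convex. We also use two elementary facts.

- If $Z$ is $A$-regular and $E$ is an event, Cauchy–Schwarz gives
$$\mathbb E[Z;E]\le\sqrt{A\,\mathbb P(E)}\;\mathbb EZ.\tag{1}$$
- If $\eta\le1/3$, every tuple of an $\eta$-compatible instance has a $4A$-regular law. Indeed, its $L^2$ norm is at most $(\sqrt A+\frac13)\,\mathrm{mean}(Q)$, and its mean is at least $\frac23\mathrm{mean}(Q)$.

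### A.1 Growth of Admissible Profiles

**Lemma 1.** Put $I=\lceil\log_2(4\ln(2A))\rceil$ and $\Lambda=2(2A)^{I/2}$. Every admissible profile satisfies:

(i) $\varphi_a(1/e)\le\Lambda\varphi_a(0)$, and hence $\Gamma(\mu)\le\Lambda\mu$;

(ii) $\varphi_a(1-0.9u)\le2\sqrt A\,\varphi_a(1-u)$ for $0<u\le2/3$.

*Proof.* We change measure as in [5]. Suppose $s'^2<s$. Apply Cauchy–Schwarz to $a_{N_s}$ and the likelihood ratio of $N_{s'}$ to $N_s$, and sum the geometric series. This gives
$$\varphi_a(s')^2\le A\,\varphi_a(s)^2\,\frac{(1-s')^2}{(1-s)(1-s'^2/s)}.\tag{2}$$

For (i), start at $s_0=1/(4A)$. Inequality (1) on the event $N_{s_0}>0$ gives $\varphi_a(s_0)\le\varphi_a(0)+\varphi_a(s_0)/2$. So $\varphi_a(s_0)\le2\varphi_a(0)$.

Put $s_{i+1}=\sqrt{s_i/2}$. Then $s_i\le s_{i+1}\le1/2$, so the fraction in (2) is at most 2 at each step. Finally,
$$2s_I=(2A)^{-2^{-I}}\ge e^{-1/4}>2/e,$$
which proves (i).

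For (ii), take $s=1-u$ and $s'=1-0.9u$. Then $s-s'^2=u(0.8-0.81u)\ge0.26u$. The fraction in (2) is at most $0.81/0.26<4$. ∎

### A.2 Thinning an Optimal Tuple

The average law of a randomly thinned tuple is a mixture of distance distributions, and need not be near $\mathcal F$. We protect a few medoids from deletion so that the law concentrates.

**Lemma 2 (Thinning).** Consider $\eta_t$-compatible instances with $\eta_t\to0$, $K_t\to\infty$ and $\mathrm{OPT}\le\mu$. Let $O_t$ be optimal tuples. Along a subsequence, there are sets $H_t\subseteq O_t$ with $|H_t|\le\sqrt{K_t}$, and an admissible profile $a$ with $\varphi_a(0)\le\mu$, having the following property.

Form $C_t(s)$ from $O_t$ by deleting each element outside $H_t$ independently with probability $s$. Then for every $s\in[0,1)$,
$$\mathrm{Ecc}(C_t(s))\to\varphi_a(s)\quad\text{in probability}.$$

*Proof.* **Step 1: the protected set.** Let $\psi(r)=1-e^{-r}$ on $[0,\infty]$, and put $F(C)=\mathbb E\psi(\Delta(X,C))\in[0,1]$. Starting from $H_t=\emptyset$, add elements of $O_t$ while some addition lowers $F(H_t)$ by more than $K_t^{-1/2}$. There are at most $\sqrt{K_t}$ additions.

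**Step 2: the limit sequence.** Let $a^t_j(x)$ be the minimum of $\Delta(x,H_t)$ and the $(j+1)$-th smallest distance from $x$ to $O_t\setminus H_t$. The latter is $\infty$ if it does not exist. For fixed $x$, the variables $\Delta(x,C_t(s))$ and $a^t_{N_s}(x)$ have the same law.

The space $[0,\infty]^{\mathbb N}$ is compact and metrizable. Along a subsequence, $a^t(X)$ therefore converges in law to a nondecreasing sequence $a$, whose entries might be infinite. Let $P_s$ be the law of $a_{N_s}$ on $[0,\infty]$.

**Step 3: concentration.** Fix $s$ and a 1-Lipschitz function $\chi$ on $[0,1]$. Write $C=C_t(s)$ and $Y=\mathbb E_X\chi(\psi(\Delta(X,C)))$. By Step 2, $\mathbb EY\to\int\chi\circ\psi\,dP_s$.

For $o\in O_t\setminus H_t$, define $Y_o$ in the same way with $C\setminus\{o\}$ in place of $C$. It does not depend on the coin of $o$. The Efron–Stein inequality [4, Theorem 3.1] therefore gives
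$$\mathrm{Var}\,Y\le\sum_o\mathbb E(Y-Y_o)^2\le\mathbb E\sum_o\ell_o^2,\qquad \ell_o=F(C\setminus\{o\})-F(C).$$
Since $H_t\subseteq C\setminus\{o\}$, we have $\ell_o\le F(H_t)-F(H_t\cup\{o\})\le K_t^{-1/2}$. Also $\sum_o\ell_o\le1$, because for each $x$ at most one single deletion changes $\Delta(x,C)$. Thus $\mathrm{Var}\,Y\le K_t^{-1/2}$.

Taking a countable dense set of functions $\chi$ shows that $\mathcal L(C_t(s))\to P_s$ weakly on $[0,\infty]$, in probability.

**Step 4: a dichotomy.** Take any realizations $C_t$ with $\mathcal L(C_t)\to P_s$. They exist by Step 3.

Suppose the values $\mathrm{Ecc}(C_t)$ are eventually bounded. By regularity, so are the second moments. Hence $P_s(\{\infty\})=0$, and $\mathrm{Ecc}(C_t)$ converges to the mean of $P_s$. The corresponding laws $Q_t\in\mathcal F$ satisfy $W_2(\mathcal L(C_t),Q_t)\to0$. Since $\mathcal F$ is closed, $P_s\in\mathcal F$.

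Otherwise, along a subsequence the means tend to infinity or the sets are empty. By the Paley–Zygmund inequality, a $4A$-regular law puts mass at least $1/(16A)$ at or above half its mean. In either case, $P_s(\{\infty\})\ge1/(16A)$.

**Step 5: continuity.** The function
$$P_s(\{\infty\})=\sum_j(1-s)s^j\,\mathbb P(a_j=\infty)$$
is continuous on $[0,1)$ and takes no value in $(0,1/(16A))$. It vanishes at $s=0$, because $C_t(0)=O_t$ has eccentricity at most $\mu$. Hence it vanishes everywhere.

So $a$ is almost surely finite, and the first case of Step 4 always applies. Thus $a$ is admissible and $\varphi_a(0)\le\mu$. Every sequence of realizations whose laws converge to $P_s$ has eccentricities converging to $\varphi_a(s)$. Together with Step 3, this gives convergence in probability. ∎

## Appendix B: PPAM Proofs

### B.1 Selection with Relative Error

This is median elimination [8], analyzed with Chebyshev's inequality.

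**Lemma 3.** Suppose $h$ arms have means $\theta_i>0$ and variances at most $v\theta_i^2$, where $v\ge1$. With $O(hv/\delta^3)$ pulls and time, one can find an arm of mean at least $(1-\delta)\max_i\theta_i$, with probability at least $1-\delta$. Likewise, one can find an arm of mean at most $(1+\delta)\min_i\theta_i$.

*Proof.* Put $\delta_j=\delta2^{-j/4}/20$, so that $\sum_{j\ge0}\delta_j<\delta/3$. In round $j$, pull each surviving arm $\lceil v/\delta_j^3\rceil$ times. Keep the empirically better half, rounded up, and stop when one arm remains.

Call an estimate accurate if its relative error is at most $\delta_j$. Each estimate is inaccurate with probability at most $\delta_j$. By Markov's inequality, except with probability $3\delta_j$, the best survivor is accurate and fewer than half the survivors are inaccurate. In that case either the best survivor is kept, or an accurate arm with at least as good an estimate is kept. The best surviving mean thus worsens by a factor of at most $(1+\delta_j)/(1-\delta_j)$.

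Combining the rounds gives the stated accuracy and probability. Round $j$ has at most $2h2^{-j}$ arms, and selecting the better half takes linear time. The total cost is $O(hv\delta^{-3}\sum_j2^{-j/4})$. ∎

### B.2 Proof of Proposition 1

Increasing $w$ only strengthens the claim, so assume $\sum_cw_c=K$. Fix the sample. Let $w(u)$ be the total weight of the candidates covering $u$, and put
$$\Phi=\operatorname{avg}_ue^{-w(u)}=\mathbb Ef(C_w).$$
Consider one swap starting from a pool $Z$. Define
$$B=\operatorname{avg}_u\delta z(u)e^{-\delta z(u)},\qquad W=\operatorname{avg}_uw(u)e^{-\delta z(u)}=\sum_cw_cG_Z(c).$$
The tangent inequality $e^{-y}\ge e^{-x}(1+x-y)$ gives
$$W\ge W_0:=\Psi(Z)+B-\Phi.$$
Also $W_0\le1$ and $B\le1$, since $(1+x)e^{-x}\le1$.

**Deletion.** The count $z(u)$ drops by one with probability $z(u)/L$. The expected increase of $\Psi$ is therefore
$$\frac{e^\delta-1}{\delta}\cdot\frac BL\le\frac{B+\delta}L.$$
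Deletion can only increase the scores.

**Insertion.** For the analysis, mark each drawn candidate $c$ with probability $\delta w_c$. Each draw is marked with probability $\delta K/m$. So some draw is marked with probability at least $1-e^{-1/\delta}\ge1-\delta$. The first marked candidate has law $w/K$. Hence the expected largest score in the batch is at least $(1-\delta)W/K$.

An arm of score $G$ has mean $\theta=G+1/K$ and variance at most $G\le K\theta^2$. By Lemma 3 with $v=K$, the expected selected score is at least $((1-\delta)^3W-2\delta)/K$.

Inserting a candidate lowers $\Psi$ by $1-e^{-\delta}\ge\delta(1-\delta)$ times its score. The expected decrease is thus at least
$$\frac{(1-\delta)^4W-2\delta}L\ge\frac{W_0-6\delta}L,$$
where we used $W\ge\max(W_0,0)$ and $W_0\le1$.

**Convergence.** The pool $Z'$ after the swap satisfies
$$\mathbb E[\Psi(Z')\mid Z]\le\Psi(Z)-\frac{\Psi(Z)-\Phi-7\delta}L.$$
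After $L/\delta$ swaps, $\mathbb E\Psi\le\Phi+7\delta+e^{-1/\delta}\le\Phi+8\delta$.

Step 3 leaves $u$ uncovered with probability $(1-z(u)/L)^K\le e^{-\delta z(u)}$. So its tuple has $\mathbb Ef\le\Phi+8\delta$. Since $0\le f\le1$, Markov's inequality gives $f\le\Phi+9\delta$ with probability at least $\delta$. After step 4, $f(\hat C)\le\Phi+9\delta$ with probability at least $1-\delta$.

**Generalization.** There are at most $(em/K)^K$ tuples. Each $f(C)$, and also $\Phi$, is an average of $n$ independent variables in $[0,1]$. By Hoeffding's inequality, all are within $\delta$ of their expectations with probability at least $1-\delta$. For every fixed set $C$,
$$\mathrm{Ecc}_R(C)/R\le\mathbb Ef(C)\le\mathrm{Ecc}_R(C)/R+\delta.$$
Two sampling errors and one rounding error raise $9\delta$ to $12\delta$.

**Time.** We maintain all $n/\delta$ counters $z(u)$. Suppress factors polynomial in $1/\delta$. Initialization and the final evaluations cost $O(Kn)$. Each of the $O(K)$ swaps costs $O(n+hK)$. Finally, $hK=O(m)$, and $n=O(m)$ because $K\ln(em/K)\le m$. ∎

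### B.3 Proof of Theorem 1

Run PPAM with
$$M=64A(\Lambda+1)^3/\varepsilon^2,\qquad R=MU,\qquad\delta=1/\lceil104M/\varepsilon\rceil.$$
Then $13\delta R\le\varepsilon\mu/4$ and $2\delta\le\varepsilon$. The time bound follows from Proposition 1, and the bound on $\Gamma$ from Lemma 1.

Suppose no $\eta$ and $K_0$ work. Then the guarantee fails on a sequence of instances with $\eta_t\to0$ and $K_t\to\infty$. Apply Lemma 2. By continuity, choose $0<\lambda<1$ with
$$\varphi_a(e^{-\lambda})\le\Gamma(\mu)+\varepsilon\mu/8.$$
Let $w$ equal $1/\delta$ on $H_t$, $\lambda$ on $O_t\setminus H_t$, and zero elsewhere. Its total is at most $\sqrt{K_t}/\delta+\lambda K_t\le K_t$ for large $t$.

Couple $C_w$ with $C_t(e^{-\lambda})$ so that they agree outside $H_t$. For each $x$, the nearest element of $H_t$, if there is one, is missing from $C_w$ with probability $e^{-1/\delta}\le\delta$. Since $R\le2M\mu$ is bounded, Lemma 2 gives
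$$\mathbb E\,\mathrm{Ecc}_R(C_w)\le\mathbb E\min\{\mathrm{Ecc}(C_t(e^{-\lambda})),R\}+\delta R\le\varphi_a(e^{-\lambda})+\delta R+o(1).$$
By Proposition 1, for large $t$ and with probability at least $1-\varepsilon$,
$$\mathrm{Ecc}_R(\hat C)\le b:=\Gamma(\mu)+\varepsilon\mu/2\le(\Lambda+1)\mu.$$

It remains to remove the cap. We have $\mathbb P_X(\Delta(X,\hat C)>R)\le b/R\le(\Lambda+1)/M$. The law $\mathcal L(\hat C)$ is $4A$-regular, so (1) gives
$$\mathrm{Ecc}(\hat C)\le b+\frac{\varepsilon}{4(\Lambda+1)}\mathrm{Ecc}(\hat C).$$
Hence $\mathrm{Ecc}(\hat C)\le b+\varepsilon\mu/2=\Gamma(\mu)+\varepsilon\mu$. This contradicts the choice of instances. ∎

## Appendix C: Lower Bounds

We use Feige's theorem [9, Theorem 5.3 and its proof]. For every $\tau>0$, given a set system and an integer $K$, it is NP-hard to distinguish the following cases:

- some $K$ sets cover all elements;
- every $K$ sets leave at least a $1/e-\tau$ fraction uncovered.

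Instances with bounded $K$ can be solved by enumeration, so $K$ may be assumed to exceed any fixed constant.

### C.1 The Product Construction

Fix an admissible profile $a$ with $\varphi_a(0)\le\mu<\varphi_a(1/e)$. By Lemma 1, $\varphi_a(0)>0$. Fix a rational $\tau\in(0,1/10]$ and a tolerance $0<\xi\le\eta\varphi_a(0)$.

We first replace $a$ by a profile $b$ that is uniform on a finite list of positive rational sequences, all constant from some index $J\ge1$ on. We can arrange that
$$\varphi_b(0)<\mu,\qquad W_2(P^b_s,P^a_s)\le\xi\quad\text{for all }s\le1-\tau.\tag{3}$$
To do so, replace $a_j$ by $\min(a_{\min(j,J)},J)$ for large $J$. Scale by a factor slightly below 1, round up to a fine positive rational grid, and perturb the finitely many probabilities to rationals. Under the natural coupling, each operation changes $a_{N_{1-\tau}}$ arbitrarily little in $L^2$. For the first operation this is dominated convergence. For $s\le1-\tau$, the law of $N_s$ has density at most $1/\tau$ with respect to that of $N_{1-\tau}$. So the approximation is uniform in $s$.

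Now take a set system. Replicating elements if needed, add new elements that belong to every set and make up a $\tau$ fraction of the universe. Define an instance as follows.

- The candidates are the sets.
- A client drawn from $\mathcal D$ is $x=(b,u_0,\dots,u_{J-1})$, where $b$ is drawn from the list and the $u_j$ are independent uniform elements.
- The distance is $d(x,c)=b_j$, where $j$ is the first index with $u_j\in c$, or $j=J$ if there is none.

Other distances between distinct points are set to a constant. The instance has polynomial size, since $J$ and the list are fixed.

Suppose a tuple $C$ leaves a fraction $s'$ of the original elements uncovered. Each $u_j$ is then uncovered independently with probability $s=(1-\tau)s'$. Since $b$ is nondecreasing, $\Delta(x,C)$ is its entry at the first covered index, or $b_J$ if there is none. Therefore
$$\mathcal L(C)=P^b_{(1-\tau)s'}.\tag{4}$$
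By (3) and (4), the instance is $\eta$-compatible for every set system.

### C.2 Proof of Theorem 2

**(a)** Choose $a$ nearly extremal, and then $\tau$ small, so that
$$\varphi_a((1-\tau)(1/e-\tau))\ge\Gamma(\mu)-\varepsilon\mu/2.$$
Take $\xi\le\varepsilon\mu/2$ and apply the construction to Feige's instances. In the first case $\mathrm{OPT}=\varphi_b(0)<\mu$. In the second, (3) and (4) give $\mathrm{OPT}\ge\Gamma(\mu)-\varepsilon\mu$.

**(b)** Convexity gives
$$\varphi_a(0.45)\ge\varphi_a(1/e)+(0.45e-1)(\varphi_a(1/e)-\mu),$$
and $0.45e-1>1/5$. Take $a$ nearly extremal and $\xi$ small. By (4), any tuple meeting the target then covers more than half the original elements.

Use $K$ elements. Place each element $i$ in just one set $\pi(i)$, chosen independently and uniformly from the $m$ sets. Some $K$ sets cover everything, so $\mathrm{OPT}\le\mu$. Samples reveal nothing about $\pi$, and a distance evaluation can be simulated by at most $J$ queries of the form "is $\pi(i)=c$?".

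Suppose at most $Km/40$ such queries are made.

- At most $K/20$ elements receive $m/2$ or more queries.
- A query about an undiscovered element with fewer than $m/2$ earlier queries succeeds with conditional probability at most $2/m$. Such queries discover at most $K/20$ elements in expectation.
- Each remaining element is covered by the output with conditional probability at most $2K/m\le1/20$.

The expected covered fraction is at most $3/20$, so the success probability is at most $3/10$. Hence more than $Km/(40J)$ evaluations are needed.

**(c)** We first normalize the profile. Replacing each $a_j$ by $\mathbb Ea_j$ preserves $\varphi_a$ and cannot increase the variance of $P^a_s$. Adding a nonnegative constant preserves admissibility, since $V$ is nondecreasing. So for $\mathcal F_V$ we may assume that
$$a\text{ is deterministic and }a_0=\mu.\tag{5}$$

Next replace $a$ by $\mu+\lambda(a-\mu)$, with $\lambda<1$ close to 1. A mean $t$ becomes $t'=\mu+\lambda(t-\mu)$, and the variance becomes at most $\lambda^2V(t)$. This is strictly less than $V(t')$:

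- If $k\ge0$, then $V(t)/t^2$ is nonincreasing and $\lambda t<t'\le t$.
- If $k<0$, then $\sqrt V$ is positive and concave on $[\gamma,\infty)$. It is the composition of the concave nondecreasing maps $t\mapsto t^{\beta/2}$ and $y\mapsto\sqrt{\alpha y^2+k}$.

Thus every $P^a_s$ satisfies both constraints of $\mathcal F_V$ strictly, with uniform slack on $[0,1-\tau]$ by continuity. Mean and standard deviation are 1-Lipschitz in $W_2$. So for small $\xi$ the laws in (4) lie in $\mathcal F_V$, and we may take $\eta=0$.

For the ordinary format, note that $b$ can now be taken deterministic. Make all clients and sets candidates, with uniform weights. Set the distance between distinct clients, and between distinct sets, to $b_J$. Replicate each client polynomially many times, so that the sets and any $K$ clients together have mass below a small constant.

A tuple containing a set now has a law close to (4). A tuple containing only clients has a law close to the point mass at $b_J$. That law also satisfies both constraints strictly, and $b_J\ge\varphi_b(s)$ for all $s$. Starting with a smaller $\varepsilon$ preserves compatibility and the gap. ∎

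## Appendix D: Values of the Threshold

The following is a classical moment inequality for "new better than used" variables [3].

**Lemma 4.** Let $Y=\min(N_s+1,y)$, where $0<y\le\infty$, and let $q\ge1$ be an integer. Then $Y^q$ is $4^q$-regular.

*Proof.* The tail $\bar F(u)=\mathbb P(Y>u)=s^{\lfloor u\rfloor}\mathbf 1[u<y]$ satisfies $\bar F(u+v)\le\bar F(u)\bar F(v)$. Hence
$$\left(\frac{\mathbb EY^q}{q!}\right)^2=\iint\frac{(uv)^{q-1}}{(q-1)!^2}\bar F(u)\bar F(v)\,du\,dv\ge\int\frac{r^{2q-1}}{(2q-1)!}\bar F(r)\,dr=\frac{\mathbb EY^{2q}}{(2q)!}.$$
Finally, $\binom{2q}q\le4^q$. ∎

**Proof of Theorem 3(a).** The profile of Example 1 has mean $\mu+t$ and variance $t(g-t)$, where $t=sg$. By the definition of $g$, this variance is at most $V(\mu+t)$. So $\Gamma(\mu)\ge\mu+g/e$.

For the converse assume (5), and put $T(s)=\varphi_a(s)-\mu$. The variable $a_{N_s}-\mu$ is nonzero with probability at most $s$. By Cauchy–Schwarz its variance is at least $T(s)^2(1-s)/s$. Whenever $T(s)>0$, it follows that
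$$T(s)/s\le T(s)+V(\mu+T(s))/T(s).\tag{6}$$

Suppose $g\le et^*$ and $T(1/e)>g/e$. Put $s^*=t^*/g\in[1/e,1)$. Since $T$ is convex and $T(0)=0$, we have $T(s^*)>gs^*=t^*$. So $T(s)=t^*$ for some $s<s^*$. But then (6) gives $t^*/s\le g$, a contradiction. ∎

**Proof of Theorem 3(b).** We take the rows in order.

1. For $V\equiv\sigma^2$, we have $t^*=\sigma$ and $g=2\sigma$, so (a) applies.

2. For $\beta<2$, put $\sigma=\sqrt{V(\mu)}=o(\mu)$. Testing $t=\sigma$ gives $g\le(2+o(1))\sigma$. Also $g\ge t^*+\sigma^2/t^*$. Hence $g\sim2\sigma$ and $t^*\sim\sigma$, and (a) applies for large $\mu$.

3. For $V(t)=\alpha t^2$, scale to $\mu=1$. Then $t^*=\sqrt{\alpha/(1+\alpha)}$ and $g=2\alpha+2\sqrt{\alpha+\alpha^2}$. These satisfy $g/t^*=g+2$ and $\alpha=g^2/(4(g+1))$. The condition $g\le et^*$ is therefore the stated bound on $\alpha$.

4. For $V(t)=(A-1)t^2$, Lemma 1 gives the upper bound. For the lower bound, take $a_j=\mu(j+1)^q$ with $q=\lfloor\log_4A\rfloor$. This is admissible by Lemma 4. Since $\mathbb P(N_{1/e}+1>u)\ge e^{-u}$, we have $\varphi_a(1/e)\ge\mu\,q!$. Both $\ln q!$ and $\ln\Lambda$ equal $\frac12\ln A\cdot\log_2\ln A+O(\ln A)$.

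5. For the Weibull family, let $\lambda(s)$ be the parameter of $P^a_s$. Since $\mathbb P(N_s=0)=1-s$, we have $P^a_s[0,r]\ge(1-s)P^a_0[0,r]$. Letting $r\to0$ gives $\lambda(s)\ge(1-s)\lambda(0)$. The mean is proportional to $\lambda^{-1/p}$, which proves the upper bound. Equality holds when $a_0^p,a_1^p,\dots$ are the points of a homogeneous Poisson process, since thinning multiplies its rate by $1-s$. ∎

**Proof of Theorem 3(c).** Take a set cover instance with $n$ elements, and let the elements be equally likely clients. Put $d(x,c)=\mu$ if $x\in c$, and $d(x,c)=M$ otherwise. A cover has mean $\mu$ and variance zero. Any other tuple has mean at least $M/n$ and variance at most $M^2$.

Since $\beta>2$, some $M\ge\rho\mu n$ of size polynomial in $n$ satisfies $M^2\le V(M/n)$. The instance is then compatible. Its optimum is $\mu$ if some $K$ sets form a cover, and at least $\rho\mu$ otherwise. ∎

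## Appendix E: Locality Gap of PAM

**Upper bound in Theorem 4.** Let $C$ be swap-optimal with eccentricity $v$, and put $r=\lfloor K/(4A)\rfloor$. Delete the $r$ medoids whose clusters have least mass, obtaining $C'$. These clusters have total mass at most $1/(4A)$. By (1), $\mathrm{Ecc}(C')\le v+\mathrm{Ecc}(C')/2$, so $\mathrm{Ecc}(C')\le2v$.

The clusters are disjoint, so the losses from deleting these medoids singly sum to at most $\mathrm{Ecc}(C')-v\le v$. Thus deleting some $c\in C$ costs at most $v/r$.

Let $B$ be any tuple with $|B|\le r/2$. Adding some element of $B$ to $C$ gains at least $(v-\mathrm{Ecc}(B))/|B|$. Adding it to $C\setminus\{c\}$ gains at least as much. Swap-optimality gives $(v-\mathrm{Ecc}(B))/|B|\le v/r$, and hence
$$v\le2\,\mathrm{Ecc}(B).\tag{7}$$

Now take any sequence of compatible instances with $K\to\infty$, scaled so that $\mathrm{OPT}\le1$. Apply Lemma 2 with $s=1-1/(10A)$. With probability tending to one, $|C_t(s)|\le(1+o(1))K/(10A)\le r/2$. So along the subsequence, (7) gives $v\le2\varphi_a(s)+o(1)$.

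Lemma 1(i), followed by $O(\log A)$ applications of Lemma 1(ii), gives $\varphi_a(s)\le A^{O(\log A)}$. The sequence was arbitrary, so the bound holds for all sufficiently large $K$.

**Lower bound.** For large $A$, put
$$M=A^{1/4},\qquad q=\lfloor\tfrac12\log_4A\rfloor,\qquad T=((M-1)/2)^q=A^{\Omega(\log A)}.$$
The candidates are $o_1,\dots,o_K$ and $c_1,\dots,c_K$. A client $x$ is a sequence $(v,u_0,u_1,\dots)$ of independent uniform elements of $\{1,\dots,K\}$.

- Its distance to $c_i$ is $T$ if $v=i$, and $MT$ otherwise.
- Its distance to $o_i$ is $\min((j+1)^q,MT)$, where $j$ is the first index with $u_j=i$.

Only finitely many coordinates matter. Suppose a tuple contains a fraction $1-s$ of the $o_i$. Its distance lies between $Y^q$ and $MY^q$, where $Y=\min(N_s+1,T^{1/q})$ and $N_s$ is the first index matched by one of these $o_i$. When $s=1$, take $Y=T^{1/q}$. By Lemma 4, the law of the distance is $M^24^q$-regular. Since $M^24^q\le A$, the instance is compatible.

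The tuple $\{o_1,\dots,o_K\}$ is optimal, with eccentricity 1. The tuple $\{c_1,\dots,c_K\}$ has eccentricity $T$. Adding $o_l$ to the latter gains at most
$$T\,\mathbb P(d(x,o_l)<T)\le\frac{T\cdot T^{1/q}}K=\frac{(M-1)T}{2K}.$$
Then deleting $c_i$ loses at least
$$\frac{(M-1)T}K\,\mathbb P(d(x,o_l)=MT).$$
This probability tends to 1 as $K\to\infty$. So for large $K$, no swap improves $\{c_1,\dots,c_K\}$. ∎
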